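# Multi-Objective Survivable Network Design: Factor 3+ε for Arbitrary Requirements and Any Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study survivable network design in undirected graphs with $k$ length functions and a budget for each. For every fixed $k$ and $\epsilon>0$ we give a deterministic polynomial-time algorithm with the following guarantee. If some network meets all the budgets, the algorithm finds one that exceeds each budget by a factor of at most $3+\epsilon$. The edge-connectivity requirements are arbitrary, and each edge can be used only once. The best previous factor was $k$, which is also the integrality gap of the natural linear program. We show that when iterative rounding fails, the dual program exposes a chain of nearly minimum cuts of the unknown solution. A constant part of that solution can be replaced along the chain, even though the cuts may contain arbitrarily many edges.

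## 1 Introduction

A network that must survive failures is rarely judged by a single cost. Grandoni, Ravi and Singh [6] showed that iterative rounding can accommodate a fixed number of budgets for spanning trees, matroid bases and bipartite matchings. We consider the problem for which Jain [10] invented that method.

In MULTI-OBJECTIVE SURVIVABLE NETWORK DESIGN we are given an undirected multigraph $G=(V,E)$, integer requirements $r(u,v)\ge 0$, lengths $\ell^i:E\to\mathbb Q_{\ge0}$ and positive budgets $\mathrm L_i$, for $1\le i\le k$. Let $\lambda_H(u,v)$ be the maximum number of edge-disjoint $u$–$v$ paths in $H\subseteq E$. We call $H$ a *network* if $\lambda_H(u,v)\ge r(u,v)$ for all $u,v$. The goal is a network with

$$\ell^i(H)\le \mathrm L_i,\qquad 1\le i\le k. \tag{1}$$

A cost to be minimized is treated as one more length.

For $k=1$ Jain's algorithm achieves factor 2. For larger $k$ the natural linear program loses a factor $k$, even if every edge is tiny. To see this, join two terminals by $k$ long paths, the $i$th of which has length only in coordinate $i$. The program sends $1/k$ along each path, while a network must pay for one path in full.

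**Our Results.** We show that for fixed $k$ the approximation factor need not depend on $k$.

**Theorem 1.** *Fix $k\ge1$ and $\epsilon>0$. There is a deterministic polynomial-time algorithm that, whenever some network satisfies (1), returns a network $F$ with $\ell^i(F)\le(3+\epsilon)\mathrm L_i$ for each $1\le i\le k$.*

The exponent of the running time depends only on $k$ and $\epsilon$, and not on the requirements. It is very large, and we make no attempt to optimize it.

**Corollary 1.** *For fixed $k$ and $\epsilon>0$, one can compute in polynomial time a list of networks such that, for every network $H$, some $F$ in the list has $\ell^i(F)\le(3+\epsilon)\ell^i(H)$ for all $i$.*

To obtain the list, try all budget vectors whose entries are zero or powers of $1+\epsilon$ in the relevant range, and rescale $\epsilon$. A zero budget is enforced by deleting edges.

We do not match Jain's factor 2. Whether $2+\epsilon$ is possible for arbitrary requirements is left open.

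**Our Techniques.** Iterative rounding with $k$ budgets yields a subgraph that is feasible up to a constant number of defects (Section 2). If the defects are cheap to repair, we are done. Otherwise the dual of the repair problem yields a *tube*. This is a chain of cuts that are nearly minimum in the unknown solution and carry a constant part of its length. Each of these cuts may be huge, but we know its edges up to a constant number of exceptions.

We cut the tube into short blocks and replace the unknown solution inside each block. The difficulty is that a block interacts with the rest of the solution through arbitrarily many edges and terminals. Section 3 reduces this interaction to constant size, in three ways.

1. Demands leaving a block are routed through a constant number of *roots*. After a cheap augmentation, a valid root for every terminal can be computed.
2. For demands inside a block, the outside is replaced by a symmetric submodular function with a constant-size description. Jain's theorem then serves these demands at factor 2.
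3. All other demands impose only a constant number of flow conditions on the block. We either meet them at an additional factor $1+\epsilon$, or find a better tube in which we can.

The blocks are short, so the $k$ lengths can be balanced across them. Each round removes a constant amount of the unknown solution, and a constant number of rounds suffices (Section 4).

**Related Work.** Approximation schemes for trees, matroids and matchings with several budgets appear in [4,6,7,16]. For network design, combining the lengths into one loses a factor $k$ on top of the single-objective ratio [14]. The closest earlier result is due to Laddha, Singh and Vempala [11]. They obtain factor $k$ for our problem by iterative rounding and show that this is the gap of the natural program.

Taziki and Vakilian [17] obtain $O(\log k)$ for increasing the global edge-connectivity by one, and $O(\log p\log k)$ for $p$-edge-connected spanning subgraphs. They allow $k$ to be part of the input and prove nearly logarithmic hardness in that setting. So the restriction to fixed $k$ cannot be dropped from Theorem 1 under their complexity assumption. Bansal [1] asked for a rounding of survivable network design with concentration. Lau and Zhou [13] gave one whose additive error grows with $|V|$ times the largest length.

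Several of our tools are borrowed. The token argument in Lemma 3 is that of [2,15], and Lemma 1 is Blackwell's approachability argument [3]. Guessing edges in a chain of dual cuts by a recursive dynamic program comes from work on the path TSP by Traub and Vygen [18] and by Traub, Vygen and Zenklusen [19]. Lemma 9 is a direct adaptation of it. Lemma 7 is in the spirit of mimicking networks [8] and of kernels for covering by flats [12], although here the boundary has unbounded size.

## 2 Rounding the Linear Program

We scale all budgets to 1, assume $\epsilon\le1$, and prove the factor $3+8\epsilon$. Put $K=k+1$ and $\alpha=3+\epsilon$. We view $\ell(e)$ as a vector and call $c(e)=\|\ell(e)\|_1$ the *cost* of $e$. We write $\delta_H(S)$ for the edges of $H$ leaving $S$, $d_H(S)$ for their number, and $H[S]$ for the edges inside $S$. A *demand* $(u,v,\rho)$ asks for $\lambda(u,v)\ge\rho$. We often use $\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}$, with $\lambda(v,v)=\infty$.

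We call an integer set function $g$ *skew-supermodular* if it is symmetric under complementation and, for all $S$ and $T$,

$$g(S)+g(T)\le\max\{g(S\cap T)+g(S\cup T),\ g(S\setminus T)+g(T\setminus S)\}.$$

The function $f(S)$, the largest demand separated by $S$, is skew-supermodular. Subtracting an integer symmetric submodular function preserves this property. A vector $x$ *covers* $g$ if $x(\delta(S))\ge g(S)$ for all $S$.

We use *Jain's theorem* [10] in the following form. Let $g$ be skew-supermodular, with a polynomial-time separation oracle for covering $g$, and let edge prices be nonnegative. Then we can compute an edge set covering $g$ whose price is at most twice that of any $x\in[0,1]^E$ covering $g$. All our separation problems reduce to minimum cuts.

*Bounded* means bounded in terms of $k$, $\epsilon$ and the parameters in force. To *guess* is to try all of polynomially many options. The algorithm makes a bounded number of guesses and returns, among all networks found, one minimizing $\max_i\ell^i$. We analyze the run with correct guesses.

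The algorithm changes the instance as it runs. It *buys* edges, which commits them to the output and resets their length to zero. It also deletes edges, subdivides bought edges, and strengthens the demands. The analysis maintains a *benchmark* $H$: a network of the current instance that contains all bought edges and has $c(H)\le K$. Initially $H$ satisfies (1).

We begin with two general lemmas.

**Lemma 1.** *For every $\zeta\in(0,1]$ there are $\eta>0$ and a finite set $\Pi\subset\mathbb Q^k_{>0}$ with the following property. Let $1\le\alpha'\le4$, and let $h_1,\dots,h_q\ge0$ be vectors with $\|h_j\|_1\le\eta$ and $\sum_j\|h_j\|_1\le K$. In step $j$ we pick $p_j\in\Pi$ and receive some $a_j\ge0$ with $p_j\cdot a_j\le\alpha'p_j\cdot h_j$. Then the picks can be made so that $\sum_j a_j\le\alpha'\sum_j h_j+\zeta\mathbf 1$.*

*Proof.* We may take $\zeta$ rational. Let $\theta=\zeta^2/(16K)$ and $\eta=\theta^2\zeta^2/(288K)$. Let $\Pi$ consist of the vectors whose entries are positive multiples of $\theta$ and at most 2. Put $v_j=a_j-\alpha'h_j$, and let $u_j$ be the positive part of $v_1+\dots+v_j$.

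Assuming $\|u_{j-1}\|_2\le\zeta$, pick $p_j$ between $u_{j-1}$ and $u_{j-1}+\theta\mathbf 1$. Since $p_j\cdot v_j\le0$, we get $u_{j-1}\cdot v_j\le4\theta\|h_j\|_1$. Also $\|a_j\|_1\le8\|h_j\|_1/\theta$, so $\|v_j\|_2\le12\|h_j\|_1/\theta$. Hence

$$\|u_j\|_2^2\le\|u_{j-1}+v_j\|_2^2\le\|u_{j-1}\|_2^2+(8\theta+144\eta/\theta^2)\|h_j\|_1 .$$

Summing gives $\|u_j\|_2\le\zeta$. ∎

**Lemma 2.** *Consider $\min\{c\cdot x: x(C)\ge g_C\ \forall C\in\mathcal C,\ 0\le x\le1\}$, where all $g_C\le D$. Let $H$ be an integral solution of cost at most $K'$. Let $(y,z)$ be a dual solution of value at least $\kappa>0$, supported on constraints with $g_C>0$. Call $C$ thin if $y_C>0$ and $|H\cap C|\le 4DK'/\kappa$. Then the elements of $H$ lying in thin constraints cost at least $\kappa/2$.*

*Proof.* We have $\sum_{C\ni e}y_C\le c(e)+z_e$ and $\sum y_Cg_C-\sum z_e\ge\kappa$. Hence $\sum y_C(|H\cap C|-g_C)\le K'$, and all terms are nonnegative. Since $\kappa\le K'$, a supported constraint that is not thin has $|H\cap C|-g_C\ge2DK'/\kappa$. Such constraints therefore contribute at most $\kappa/2$ to $\sum y_Cg_C$. If $H_0$ is the set in the statement, then

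$$\kappa/2+\textstyle\sum z_e\ \le\ \sum_{C\text{ thin}}y_C|H\cap C|\ \le\ c(H_0)+\sum z_e. \qquad ∎$$

Given $b\ge\ell(H)$ with $\|b\|_1\le K$, we round the following relaxation, starting with $F=\emptyset$ and $E'=E$.

$$\text{(LP-SN)}\qquad x(\delta(S))\ge f(S)-d_F(S)\quad\forall S\subseteq V,\qquad \sum_{e\in E'}\ell(e)x_e\le b,\qquad x\in[0,1]^{E'}.$$

> **Algorithm for Rounding**
>
> 1. Compute a vertex $x$ of (LP-SN). Remove from $E'$ each edge with $x_e=0$. Move each edge with $x_e\ge1/3$ to $F$ and subtract $x_e\ell(e)$ from $b$. Repeat until nothing changes.
> 2. Split $x$ along boundedly many tight cuts into independent cheap cells, using auxiliary edges at the cuts.
> 3. Round each cell by Jain's theorem, with prices chosen by Lemma 1. Add the resulting original edges to $F$.

**Lemma 3.** *The algorithm returns $F$ with $\ell(F)\le3b+\epsilon\mathbf 1$, for the initial $b$. There are a bounded $D$ and a set $Z$ of at most $D$ vertices such that every $S$ with $f(S)>d_F(S)$ meets $Z$ and has $f(S)-d_F(S)\le D$.*

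*Proof.* After Step 1 put $g=f-d_F$. We have $0<x_e<1/3$ on $E'$. By uncrossing [10], the tight cuts are spanned by a cross-free family of tight cuts with linearly independent incidence vectors. Since $x$ is a vertex, this family has at least $|E'|-k$ members. Represent it by a tree, with one tree edge per cut and the vertices of $G$ placed at the nodes. Each $e\in E'$ then defines a tree path $P_e$, possibly a single node.

*Every node lies on at most $3k$ paths.* Root the tree at the node in question. Each $e$ gives $x_e$ to each end of $P_e$ and $1-2x_e$ to its top node. Consider a non-root node, with set $S$ below it and child sets $S_i$. It receives $g(S)-\sum_i g(S_i)$ plus the number of paths whose top it is. This amount is an integer. It is positive, because otherwise the vector of $S$ would be the sum of the vectors of the $S_i$. So the root receives at most $k$, and each path through it contributes more than $1/3$.

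*Step 2.* Take $\eta$ from Lemma 1 with $\zeta=\epsilon$. Charge $c(e)x_e$ to a node of $P_e$. Working upwards, select at most $K/\eta$ nodes whose removal leaves components of charge at most $\eta$. Let $E_0$ be the set of edges whose paths meet a selected node, so $|E_0|\le3kK/\eta$. Let $\mathcal S$ be the set of tree edges at selected nodes.

For each $S\in\mathcal S$ place a new vertex at each end of its tree edge. Extend $g$ by ignoring the new vertices. Reroute each $e\in E_0$ through the new vertices of the cuts in $\mathcal S$ that it crosses. Give each piece value $x_e$ and length zero. Rerouting decreases no cut. The pieces joining the two new vertices of $S$ have total value $g(S)$, an integer. Replace them by $g(S)$ fixed parallel edges, and let $J$ be the set of all fixed edges.

The remaining vector covers $g-d_J$. Each of its edges lies inside a *cell*, that is, a component of the tree minus $\mathcal S$. In each cell it has cost at most $\eta$.

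*Step 3.* For each cell, contract every branch of the tree hanging off it, and apply Jain's theorem to $g-d_J$ on the contracted graph. Let $X$ be the union of the results. By Lemma 1 with $\alpha'=2$ we have $\ell(X)\le2\sum_e\ell(e)x_e+\epsilon\mathbf 1$. Together with Step 1 this gives the length bound.

We claim that $X$ covers $g-d_J$. The function $g-d_J-d_X$ is skew-supermodular and vanishes on $\mathcal S$. Suppose it is positive on some $T$. If $T$ crosses some $S\in\mathcal S$, then it is positive on one of the four corners of $T$ and $S$, which crosses fewer members of $\mathcal S$. So we may assume that $T$ crosses none. Then there is a cell none of whose branches is split by $T$. The solution for that cell covers $T$, a contradiction.

Let $Z$ be the set of ends of edges in $E_0$. The only auxiliary edges crossing a set $T\subseteq V$ are pieces with an end in $T\cap Z$, and there are at most $2|E_0|$ of them. Take $D=\lceil 6kK/\eta\rceil$. ∎

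A set $S$ is *$\sigma$-narrow* with *hubs* $s\in S$ and $t\notin S$ if $d_H(S)\le\lambda_H(s,t)+\sigma$. A *$(\sigma,\kappa)$-tube* is a known chain of vertex sets together with a known edge set $F$, such that some subchain $\mathcal C$ satisfies two conditions:

- every $S\in\mathcal C$ is $\sigma$-narrow and has $|\delta_H(S)\,\triangle\,\delta_F(S)|\le\sigma$;
- the edges of $H$ that cross some member of $\mathcal C$ cost at least $\kappa$ in total.

The tube is *uniform* if all members of $\mathcal C$ have the same hubs. For $S\in\mathcal C$, the set $\delta_H(S)$ can be guessed.

**Lemma 4.** *If $c(H)\le k$, we can find either a network of current length at most $3\ell(H)+6\epsilon\mathbf 1$, or a $(\sigma,\kappa)$-tube in which $\sigma$ and $\kappa>0$ depend only on $k$ and $\epsilon$.*

*Proof.* Guess $b$, the vector $\ell(H)$ rounded up to multiples of $\epsilon/k$, and compute $F$ by Lemma 3. Solve the linear program that covers $f-d_F$ by edges outside $F$ at minimum cost. If its value is at most $\epsilon$, Jain's theorem completes $F$ at cost $2\epsilon$, and we have the first outcome.

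Otherwise take an optimal dual solution with polynomial support. It can be uncrossed in polynomial time [9, Theorem 2], so we may assume that its support is a laminar family of sets violated by $F$. Each of these sets meets $Z$, so the family is a union of at most $D$ chains.

Apply Lemma 2 to $H\setminus F$, with $\sigma_0=4DK/\epsilon$. In one of the chains, the sets with $d_{H\setminus F}(S)\le\sigma_0$ are crossed by edges of $H$ of total cost at least $\epsilon/(2D)$. Each such $S$ separates a pair with $r(s,t)>d_F(S)$. Hence

$$d_F(S)<\lambda_H(s,t)\le d_H(S)\le d_F(S)+\sigma_0 .$$

So $S$ is $\sigma_0$-narrow and $d_{F\setminus H}(S)\le\sigma_0$. This chain is a $(\lceil2\sigma_0\rceil,\epsilon/(2D))$-tube. ∎

## 3 Narrow Cuts

A set $W$ is *$\tau$-linked* to $h\in W$ if all but at most $\tau$ edges of $\delta_H(W)$ are joined to $h$ by edge-disjoint paths in $H[W]$. We call the exceptions *unlinked*. The two sides of a $\sigma$-narrow cut are $\sigma$-linked to their hubs.

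For $T\not\ni h$ put $\Delta(T)=d_H(T\setminus W)-d_H(T)$. A linked edge with an end in $T\cap W$ has a path that leaves $T$ inside $W$. Therefore

$$\Delta(T)\le\text{the number of unlinked edges with an end in }T\cap W. \tag{2}$$

In particular, for $v\notin W$ and $w\in W$,

$$\lambda_H(v,h)\ge\lambda_H(v,w)-\tau,\qquad\text{and hence}\qquad\lambda_H(w,h)\ge\lambda_H(v,w)-\tau. \tag{3}$$

### 3.1 Roots

**Lemma 5.** *Let $W$ be $\tau$-linked to $h$, and let $Y\subseteq V\setminus W$. Suppose each $w\in Y$ has a value $\rho(w)\ge1$ and a partner $w^*\in W$ with $\lambda_H(w,w^*)\ge\rho(w)$. Then there are at most $\tau^2+1$ roots in $Y$ such that each $w\in Y$ has a root $z$ with $\rho(z)\ge\rho(w)$ and $\lambda_H(w,z)\ge\rho(w)$.*

*Proof.* Scan $Y$ by decreasing $\rho$, and make $w$ a root unless an earlier root serves it. The classes $N_z=\{v:\lambda_H(v,z)\ge\rho(z)\}$ of the roots are disjoint subtrees of a Gomory–Hu tree [5] of $H$. Root this tree at $h$. At most one class contains $h$. For every other root $z$, let $T_z$ be the set of descendants of the top vertex of $N_z$. Then $d_H(T_z)<\rho(z)$ and $z,z^*\in T_z$.

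The set $T_z\setminus W$ separates $z$ from $z^*$, so $\Delta(T_z)\ge1$. By (2), the laminar family of the sets $T_z$ has at most $\tau$ minimal members.

Suppose $T'=T_{z'}\subsetneq T=T_z$. Then $T'$ misses $N_z$, so $T'\cup(T\setminus W)$ separates $z$ from $z^*$. By submodularity,

$$d_H(T)<\rho(z)\le d_H(T')+d_H(T\setminus W)-d_H(T'\setminus W)=d_H(T)+\Delta(T)-\Delta(T').$$

So $\Delta$ increases strictly along chains. By (2) it is at most $\tau$, so the family has at most $\tau^2$ members. ∎

We can guess the roots, but not which root serves each terminal. The next lemma lets us compute this.

**Lemma 6.** *Let $\lambda=\lambda_H(z,z')$ and $\gamma>0$. Suppose that adding an edge set of cost at most $\gamma$ to $H$ never increases $\lambda_H(z,z')$. With a number of guesses bounded in terms of $K/\gamma$, we can compute a set $U(z,z')$ that contains every $w$ with $\lambda_H(w,z)>\lambda$ and no $w$ with $\lambda_H(w,z')>\lambda$.*

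*Proof.* Let $\psi$ be an integral maximum $z$–$z'$ flow in $H$. Guess $\lambda$, and compute a cheapest integral $z$–$z'$ flow $\varphi$ of value $\lambda$ in $G$. Its cost is at most $K$. An edge $uv$ of $G$ gives a *$\psi$-residual* arc $(u,v)$ if $\psi(u,v)<1$, and likewise for $\varphi$.

Let $\pi(v)$ be the distance from $z$ along $\psi$-residual arcs, truncated at $\gamma$. Here edges of $H$ have length 0 and other edges have length $c(e)$. By assumption $\pi(z')=\gamma$. Let $W_0$ be the set reachable from $z$ by $\psi$-residual arcs of $H$. It is a minimum cut, so it contains every $w$ with $\lambda_H(w,z)>\lambda$. Symmetrically, every $w$ with $\lambda_H(w,z')>\lambda$ reaches $z'$ by such arcs, and so has $\pi(w)=\gamma$. It suffices to compute a set containing $W_0$ on which $\pi<\gamma$.

For $e=uv$ put $\omega(e)=|\pi(u)-\pi(v)|$ if $\varphi$ and $\psi$ differ on $e$, and $\omega(e)=0$ otherwise. The circulation $\varphi-\psi$ decomposes into $\psi$-residual cycles. Along them $\pi$ rises by at most $K$ in total, and falls by the same amount. Thus $\omega(E)\le2K$. Moreover, $\pi$ rises by at most $c(e)+\omega(e)$ along any $\varphi$-residual arc. Let $\theta=\gamma/4$.

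*Starting points.* Let $E^*$ consist of $H[W_0]$ and the edges on which the two flows differ. On $E^*$ the change in $\pi$ is at most $\omega$, and $(c+\omega)(E^*)\le4K$. Every vertex of $W_0$ is reachable from $z$ by $\varphi$-residual arcs in $E^*$. Indeed, a $\psi$-residual arc that is not $\varphi$-residual can be bypassed by going backwards around a cycle of $\varphi-\psi$.

Take an arborescence of such arcs, and cut it at $(c+\omega)$-depths spaced $\theta$ apart, using the best offset. This yields a set $N$ of at most $1+4K/\theta$ vertices with the following property. Each $w\in W_0$ is reached from $N$ by a $\varphi$-residual path of cost at most $\theta$ on which $\pi\le\theta$. Guess the vertices of $N$ that have $\pi\le\theta$.

*Misleading paths.* Repeat the following while possible. Guess vertices $a,b$ with $\pi(b)\ge\pi(a)+2\theta$ that are joined by a $\varphi$-residual $a$–$b$ path of cost at most $\theta$ using no marked edge. Compute such a path and mark its edges. Each marked path has $\omega\ge\theta$, so there are at most $2K/\theta$ of them.

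Along a marked path $\pi$ rises by at most $\theta+2K$ in total. Hence only boundedly many of its maximal subpaths with $\pi\le2\theta$ contain a vertex with $\pi\le\theta$. Guess these subpaths.

Let $U(z,z')$ be the set reachable from the guessed starting points and subpaths by unmarked $\varphi$-residual paths of cost at most $\theta$. Since no further path can be marked, $\pi<4\theta=\gamma$ on this set. It contains each $w\in W_0$: follow the path to $w$ from the head of its last marked arc, or from its start if it has none. ∎

### 3.2 Compressing a Side

Let $W$ be $\tau$-linked to $h$. Let $U$ be disjoint from $W$ and contain all neighbors of $W$ in $H$. For $A\subseteq U$, let $\deg(A)$ count the edges of $H$ between $A$ and $W$. Let $\Gamma(A)$ be the minimum, over $A'\subseteq W\setminus\{h\}$, of the number of edges of $H$ that have an end in $W$ and leave $A\cup A'$. Extended by symmetry to subsets of $U\cup\{h\}$, the function $\Gamma$ is submodular. It records all that $W$ contributes to demands within $U\cup\{h\}$.

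Put $\nu=\deg-\Gamma$. This function is supermodular and monotone, and depends only on the neighbors of $W$. The value $\nu(A)$ lies between 0 and the number of unlinked edges at $A$. Since $\Gamma$ is symmetric and submodular,

$$\nu(A)+\nu(A')\le\nu(A\setminus A')+\nu(A'\setminus A)+2\deg(A\cap A'). \tag{4}$$

For $\Omega\subseteq U$ define

$$\nu_\Omega(A)=\nu\big(A\cup(U\setminus\Omega)\big),\qquad\Gamma_\Omega=\deg-\nu_\Omega\le\Gamma,$$

and extend $\Gamma_\Omega$ by symmetry. The function $\nu_\Omega$ takes values in $\{0,\dots,\tau\}$ and depends only on $A\cap\Omega$. So if $\delta_H(W)$ is known and $\Omega$ is bounded, $\Gamma_\Omega$ can be guessed.

**Lemma 7.** *Let $g\le\Gamma$ be skew-supermodular on $U\cup\{h\}$. There is a set $\Omega$ of neighbors of $W$, of size bounded in terms of $\tau$, such that $g\le\Gamma_\Omega$ and $\Gamma_\Omega$ is symmetric and submodular.*

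*Proof.* Start with $\Omega$ equal to the set of ends in $U$ of the unlinked edges. From now on $\nu_\Omega(A)\le\deg(A\cap\Omega)$. Enlarging $\Omega$ can only decrease $\nu_\Omega$. Write $N=U\setminus\Omega$.

*Achieving $g\le\Gamma_\Omega$.* Put $a=\deg-g$, so $a\ge\nu\ge0$. The *excess* of $A$ is $\nu_\Omega(A)-a(A)\le\tau$. Suppose the maximum excess is positive, and let $A,A'$ be maximizers with the same trace on $\Omega$. Skew-supermodularity gives one of

$$a(A)+a(A')\ge a(A\cap A')+a(A\cup A'),\qquad a(A)+a(A')\ge a(A\setminus A')+a(A'\setminus A)+2\deg(A\cap A').$$

The second would imply $a(A)+a(A')\ge2\deg(A\cap\Omega)\ge\nu_\Omega(A)+\nu_\Omega(A')$, which is false. So the first holds, and $A\cup A'$ is also a maximizer.

Thus each trace that has a maximizer has a largest one, $A^*$. We have $\nu(A^*)\le a(A^*)<\nu(A^*\cup N)$. By supermodularity, deleting some single $v\in N\setminus A^*$ from $A^*\cup N$ decreases $\nu$. Add such a $v$ to $\Omega$ for each trace. This lowers the maximum excess. After $\tau$ rounds no excess is positive.

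*Achieving submodularity.* The function $\Gamma_\Omega$ is submodular on subsets of $U$. Its symmetric extension is submodular as soon as $\nu_\Omega$ satisfies (4).

Call $C\subseteq U$ a *core* if deleting any one of its vertices decreases $\nu(C)$. Cores consist of neighbors of $W$. We claim that boundedly many vertices hit all nonempty sets of the form $(C\cap C')\setminus\Omega$, where $C$ and $C'$ are cores.

Choose such vertices greedily. Then $v_j\in C_j\cap C_j'$, and for $i<j$ the vertex $v_i$ misses $C_j$ or $C_j'$. If the sequence were long, Ramsey's theorem would give $\tau+1$ indices on which the same alternative always holds. After renumbering, $v_j\in C_j$ and $v_i\notin C_j$ for $i<j\le\tau+1$. By supermodularity, deleting $v_j$ decreases $\nu$ on every superset of $C_j$. Hence $\nu(C_j\cup\dots\cup C_{\tau+1})$ decreases strictly with $j$ and stays positive. This contradicts $\nu\le\tau$ and proves the claim.

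Add such a hitting set to $\Omega$, and do this $\tau$ times. Now any two cores satisfy $C\cap C'\subseteq\Omega$ or $|C\cap C'\cap\Omega|\ge\tau$.

Given $A$ and $A'$, take cores $C\subseteq A\cup N$ and $C'\subseteq A'\cup N$ with $\nu(C)=\nu_\Omega(A)$ and $\nu(C')=\nu_\Omega(A')$. If $|C\cap C'\cap\Omega|\ge\tau$, then $\deg(A\cap A')\ge\tau$, and (4) is trivial for $\nu_\Omega$. Otherwise apply (4) to $(A\cap\Omega)\cup C$ and $(A'\cap\Omega)\cup C'$. These sets intersect in $A\cap A'\cap\Omega$. Their differences lie in $(A\setminus A')\cup N$ and $(A'\setminus A)\cup N$. Monotonicity gives (4) for $\nu_\Omega$. ∎

We will compress two sides at once. Let $V=L\cup B\cup R$ be a partition with no edge between $L$ and $R$. Suppose $L$ is linked to $s$ and $R$ to $t$, with functions $\Gamma^L$ and $\Gamma^R$. Demands within $B\cup\{s,t\}$, with cut function $f'$, hold in $H$ exactly when

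$$f'-d_{H[B]}\le\Gamma^L+\Gamma^R. \tag{5}$$

Apply Lemma 7 to $R$ with $g=f'-d_{H[B]}-\Gamma^L$. Then apply it to $L$, with the compressed $\Gamma^R$ subtracted instead. Inequality (5) remains true with both functions compressed.

To *pin* a $\sigma$-narrow cut $S$ with hubs $s,t$, we buy $\delta_H(S)$, delete all other edges leaving $S$, and add the demand $(s,t,d_H(S)-\sigma)$. A pinned cut is $\sigma$-narrow in every network.

Now suppose $L$ and $L\cup B$ are pinned, with hubs $(s,t')$ and $(s',t)$, and no edge joins $L$ to $R$. The *base pairs* are $(s,t)$, together with $(s,t')$ if $t'\in B$ and $(s',t)$ if $s'\in B$.

For $X\subseteq E[B]$, let $H_X$ be $H$ with $H[B]$ replaced by $X$. Let $\hat X$ be $H_X$ with $L$ contracted to $s$ and $R$ contracted to $t$. Note that $\hat X$ does not depend on the unknown parts of $H$. A *condition* is a triple $(P,Q,\mu)$ with disjoint $P,Q\subseteq B\cup\{s,t\}$. The set $X$ *meets* it if $\hat X$ has $\mu$ edge-disjoint paths from $P$ to $Q$.

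**Lemma 8.** *For some $m$ bounded in terms of $\sigma$, there are at most $m$ conditions, each with $|P|,|Q|\le m$, such that:*

1. *$H[B]$ meets all of them.*
2. *If $X$ meets all of them, then $H_X$ satisfies every demand with no end in $B$.*
3. *Each condition has a base pair $(a,b)$ with $a\in P$, $b\in Q$, and $\mu\le\lambda_{H'}(a,b)+m$ for every network $H'$.*

*Proof.* We rewrite the demands with no end in $B$ in four steps. Each step produces requirements that $H$ satisfies and that imply the previous ones in every $H_X$.

*Step 1: few demands between $L$ and $R$.* For $v\in R$, let $\rho(v)$ be its largest demand to $L$, and let $v^*$ be the other end of that demand. Apply Lemma 5 with $W=L$. If $v$ has root $z$, replace each demand $(v,w,\rho)$ with $w\in L$ by $(v,z,\rho)$, $(z,z^*,\rho(z))$ and $(z^*,w,\rho)$. At most $\sigma^2+1$ demands between $L$ and $R$ remain, all of them original.

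*Step 2: removing these demands.* Let $(w,v,\rho)$ be one of them, with $w\in L$ and $v\in R$. By (3), in every network any two of $w,v,s,t$ are $(\rho-\sigma)$-connected. Replace the demand by the following three, each in its own graph:

- $(w,s,\rho)$, after adding $\sigma$ copies of the edge $vs$;
- $(v,t,\rho)$, after adding $\sigma$ copies of $wt$;
- $(s,t,\rho)$, after adding $\sigma$ copies each of $ws$ and $vt$.

They hold in $H$, because each relevant cut either contains $\sigma$ added edges or separates $w$ from $v$. Conversely, let $T$ contain $w$ but not $v$. Use the first demand if $s\notin T$, the second if $t\in T$, and the third otherwise. In each case no added edge crosses $T$.

We now have boundedly many *tasks*. A task consists of at most $2\sigma$ added edges, together with demands inside $L$, demands inside $R$, or a single demand between $s$ and $t$.

*Step 3: one base pair per task.* Consider a task with demands inside $L$; the case of $R$ is symmetric. Let $h=t'$ if $t'\in B$, and $h=t$ otherwise. By (3), every network has $\lambda(s,h)\ge d_H(L)-2\sigma$. So $W=B\cup R$ is $3\sigma$-linked to $h$ in the graph of the task.

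Subdivide the edges leaving $L$, and put the new vertices in $L$. Apply Lemma 7 to $W$ with $U=L$. For $g$ take the cut function of the demands minus that of the edges inside $L$.

Let $\Gamma^X$ be the function $\Gamma$ computed for $H_X$, and let $N=L\setminus\Omega$. Suppose that $\Gamma^X(A\cup N)\ge\Gamma(A\cup N)$ for all $A\subseteq\Omega$. Then for all $A\subseteq L$,

$$\Gamma^X(A)\ge\Gamma^X(A\cup N)-\deg(N\setminus A)\ge\Gamma_\Omega(A)\ge g(A),$$

so the task is fulfilled. Each of the supposed inequalities is a single demand between $s$ and $h$, of value at most $d_H(L)+\sigma$. Its graph is obtained by contracting $L$ to $s$ and reattaching to $h$ the edges that correspond to $\Omega\setminus A$.

*Step 4: conditions.* Every task is now a single demand $(a,b,\rho)$ on a base pair, with $\rho\le\lambda_{H'}(a,b)+3\sigma$ for every network $H'$. Its graph differs from $H$ by boundedly many edges, apart from a possible contraction of $L$ or $R$. In it, $L$ and $R$ are $\tau$-linked to $s$ and $t$ for a bounded $\tau$. Either one of the two sides is a single vertex, or no edge joins them.

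Compress the uncontracted sides as in (5). The task then follows from

$$d_{\hat X}(A)+\beta(A\cap\Omega')\ge\rho\qquad\text{for all }A\subseteq B\cup\{s,t\}\text{ with }a\in A,\ b\notin A,$$

and $X=H[B]$ satisfies these inequalities. Here $\Omega'$ is a bounded set containing $a,b,s,t$, the sets $\Omega$, and the ends of the changed edges. The bounded function $\beta$ accounts for the changed edges and the terms $\nu_\Omega$. For each $P\subseteq\Omega'$ that contains $a$ but not $b$, take the condition $(P,\Omega'\setminus P,\rho-\beta(P))$. ∎

### 3.3 Boundedly Many Small Flows

In the next lemma a *link* is an arc or an undirected edge, of capacity one and nonnegative cost.

**Lemma 9.** *Fix $m$, $M$ and $\epsilon$. Given integer supply vectors $b_1,\dots,b_m$ with $\|b_j\|_1\le M$, we can compute in polynomial time a $(1+\epsilon)$-approximation to the cheapest set of links that carries each $b_j$ separately.*

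*Proof.* We construct algorithms $\mathcal A_0,\mathcal A_1,\dots$, each polynomial for every fixed $M$, with ratios $\alpha_d$ that do not depend on $M$. Algorithm $\mathcal A_0$ returns the union of $m$ minimum-cost flows, so $\alpha_0=m$.

Fix an inclusion-minimal optimum, of cost $\mathrm{OPT}>0$, and $m$ integral flows in it. Some $b_j$ alone costs at least $\mathrm{OPT}/m$. The level sets of optimal potentials for this flow problem form a chain. This chain supports an optimal dual solution of the cut formulation, in which the links able to leave $A$ must number at least $b_j(A)$.

By Lemma 2, the sets of the chain that at most $\sigma=4mM$ optimal links can leave are crossed by optimal links of total cost at least $\mathrm{OPT}/(2m)$. On such a set, each of the $m$ flows uses at most $\sigma$ links outwards, and hence at most $\sigma+M$ inwards.

Algorithm $\mathcal A_{d+1}$ tries every $j$ and runs a dynamic program along the chain, extended by $\emptyset$ and the whole vertex set. A state is a set $A$ of the chain together with the values of all $m$ flows on $\delta(A)$, with at most $2\sigma+M$ nonzero values per flow. A transition from $A$ to $A'\supset A$ requires agreement on $\delta(A)\cap\delta(A')$. It pays for the used links of $\delta(A')\setminus\delta(A)$, and it calls $\mathcal A_d$ on the remaining problem inside $A'\setminus A$. That problem again has $m$ supply vectors of bounded norm. The algorithm returns the best solution found, including that of $\mathcal A_0$.

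Every complete sequence of states gives a feasible solution. The sequence read off the optimum pays exactly for links of cost at least $\mathrm{OPT}/(2m)$, and at most $\alpha_d$ times the rest. So we may take $\alpha_{d+1}-1=(1-\frac1{2m})(\alpha_d-1)$. A bounded depth $d$ suffices. ∎

## 4 Multi-Objective Survivable Network Design

We now process a $(\sigma,\kappa)$-tube with subchain $\mathcal C$. Fix $0<\zeta'\le\zeta\le1/4$, and take $\eta$ and $\Pi$ from Lemma 1 for $\zeta$. A *layer* is the difference of two consecutive members of $\mathcal C$. The *mass* of a vertex set $Y$ is $c(H[Y])$.

Let $\eta_1=\eta/2$ and $\eta_{i+1}=\zeta\eta_i/(6K(\sigma^2+1))$. For some $i\le\lceil K/\zeta\rceil$, the layers with mass in $(\eta_{i+1},\eta_i]$ have total mass at most $\zeta$. Fix this $i$.

Group consecutive layers greedily into maximal runs of mass at most $\eta_i$, called *blocks*. A layer of larger mass forms a run by itself and is not a block. Two consecutive runs together have mass above $\eta_i$, so there are at most $3K/\eta_i$ runs.

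Consider a block $B$ and one of the two sides $W$ outside it. Apply Lemma 5 to the vertices $w\in B$ for which $\rho(w)=\max_{v\in W}\lambda_H(w,v)$ is positive. This gives two families of roots per block. A layer containing a root is a *window*. The maximal runs of non-window layers in a block are its *segments*. Every layer in a block has mass at most $\eta_i$, so by the choice of $i$ the windows have total mass at most $2\zeta$.

> **Algorithm for a Tube**
>
> *Preprocessing*
>
> (a) Guess and pin the boundaries of all runs and windows. Subdivide bought edges so that no edge crosses two pinned cuts. Guess the roots and their values.
>
> (b) Use Lemma 6 to reroute through roots every demand that leaves a block.
>
> *Replacement* (for each block $B$ in turn)
>
> (c) Guess $p\in\Pi$ and the compressed functions of the two sides of $B$. By Jain's theorem with prices $p\cdot\ell$, compute $X\subseteq E[B]$ serving the demands inside $B$. Buy $X$.
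>
> (d) For each segment of $B$, guess the conditions of Lemma 8 and proceed in one of two modes.
>
> *Uniform mode.* Meet all conditions by Lemma 9 with prices $p\cdot\ell$, and buy the result.
>
> *General mode.* For each condition compute a cheapest extension of $X$ that meets it. If each costs at most $\gamma$, buy them all. Otherwise undo the Replacement Phase and return a new tube.

Here $\gamma$ is $\zeta$ divided by an upper bound on the total number of conditions. It depends only on $k,\epsilon,\sigma$ and $\zeta$.

**Analysis.** We track the vector

$$\Psi=(\text{original length of the bought edges})+\alpha\,\ell(H).$$

**Lemma 10.** *The general mode on any $(\sigma,\kappa)$-tube has one of the following outcomes. The uniform mode on a uniform tube has outcome (A).*

*(A) $c(H)$ falls by at least $\kappa-\zeta$, and each coordinate of $\Psi$ rises by at most $18\zeta$.*

*(B) $c(H)$ rises by at most $\zeta'$, each coordinate of $\Psi$ rises by at most $4\zeta'$, and we obtain a uniform $(\sigma',\kappa')$-tube. Here $\sigma'$ and $\kappa'>0$ depend only on $k,\epsilon,\sigma$ and $\zeta$.*

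*Proof.* *Step (a).* Buying edges of $H$ does not increase $\Psi$. Every edge of $H$ that crosses a member of $\mathcal C$ is now bought or lies inside a segment.

*Step (b).* We first enlarge the benchmark, without buying anything. Suppose two roots $z,z'$ of one family have $\lambda_H(z,z')<\min\{\rho(z),\rho(z')\}$, and some edge set of cost at most $\gamma_0$ increases their connectivity. Add that set to $H$, and repeat while possible. By (3) each pair is treated at most $\sigma$ times. So for a sufficiently small constant $\gamma_0$, the added cost is at most $\min\{\zeta',\eta/2\}$. Call the new benchmark $H^+$. Lemma 6 now applies to every pair of roots in one family that still satisfies the strict inequality. We also guess the connectivities between roots.

Let $(w,v,\rho)$ be a demand with $w\in B$ and $v\notin B$. Consider the roots of value at least $\rho$ in the family for the side containing $v$. Among them choose $\hat w$ such that $w\in U(\hat w,z)$ for every $z$ among them with $\lambda_{H^+}(\hat w,z)<\rho$.

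The root $z_0$ given by Lemma 5 qualifies, so a choice exists. Any choice has $\lambda_{H^+}(\hat w,z_0)\ge\rho$, since otherwise Lemma 6 would exclude $w$ from $U(\hat w,z_0)$. Hence $\lambda_{H^+}(w,\hat w)\ge\rho$.

Define $\hat v$ in the same way if $v$ lies in a block, and put $\hat v=v$ otherwise. Replace the demand by $(w,\hat w,\rho)$, $(\hat w,\hat v,\rho)$ and $(\hat v,v,\rho)$. These imply the old demand, and $H^+$ satisfies them. Now every demand with an end in a segment has both ends in the same block.

*Step (c).* Let $H^\circ$ be the benchmark when we reach $B$. It agrees with $H^+$ inside $B$. Let $s_B$ and $t_B$ be the hubs in the two sides outside $B$. Let $f'$ be the cut function of the following demands:

- all demands with both ends in $B$;
- the guessed demands $(a,b,\lambda_{H^\circ}(a,b))$, where $a$ and $b$ range over $s_B$, $t_B$ and the hubs of pinned cuts that lie in $B$.

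Compress both sides as in (5). Then $f'$ minus the two compressed functions is skew-supermodular, and $H^+[B]$ covers it. It can be separated by enumerating the traces on the bounded sets $\Omega$ and computing minimum cuts. Jain's theorem gives $X$ with

$$p\cdot\ell(X)\le2\,p\cdot\ell(H^+[B]).$$

We include in $X$ the edges of $E[B]$ that are already bought. Compression only lowers $\Gamma$, so $X$ and the part of $H^\circ$ outside $E[B]$ satisfy all these demands. Add $X$ to the benchmark.

*Step (d).* Apply Lemma 8 to a segment $B'$ and the current benchmark. Write $\hat X$ for the contracted graph of $X[B']$. Once an extension of $X[B']$ meeting all conditions is bought, we drop all other edges inside $B'$ from the benchmark. The result is still a network. Demands with no end in $B'$ hold by Lemma 8, and demands with an end in $B'$ hold by Step (c).

Let $(P,Q,\mu)$ be a condition with base pair $(a,b)$. We claim that

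$$\lambda_{\hat X}(a,b)\ge\mu-m',\qquad\text{where }m'=m+2\sigma. \tag{6}$$

By Lemma 8, $\lambda_{H^\circ}(a,b)\ge\mu-m$. Replace $a$ by $s_B$ if $a\notin B$, and $b$ by $t_B$ if $b\notin B$. By (3) this loses at most $2\sigma$, and it does not change the images of $a$ and $b$ in $\hat X$. The new pair is among the demands of Step (c), and contraction cannot lower its connectivity. This proves (6).

*Uniform mode.* The only base pair is $(s,t)$. Fix a maximum $s$–$t$ flow in $\hat X$, of value $\lambda$. Form a network with the residual arcs of this flow as free links, and the edges of $E[B']\setminus X$ as undirected links with prices $p\cdot\ell$.

Every cut separating $P$ from $Q$ separates $s$ from $t$. So an extension meets $(P,Q,\mu)$ exactly when its links and the free links carry $\mu-\lambda$ units from $P$ to $Q$. By (6), $\mu-\lambda\le m'$. Give each condition with $\mu>\lambda$ its own source and sink, attached to $P$ and $Q$ by $m'$ parallel free arcs at each vertex.

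The set $H^+[B']$ is a feasible extension. Hence Lemma 9 finds one of price at most $(1+\epsilon)\,p\cdot\ell(H^+[B'])$. In total the block costs at most $\alpha\,p\cdot\ell(H^+[B])$ in prices.

*General mode.* A cheapest extension for one condition is a minimum-cost flow. Suppose it costs more than $\gamma$. Its potentials give a dual solution supported on a chain of sets $A$ with $P\subseteq A$, $A\cap Q=\emptyset$ and $d_{\hat X}(A)<\mu$. By (6), the residual requirements $\mu-d_{\hat X}(A)$ are at most $m'$.

Apply Lemma 2 to $H^+[B']\setminus X$, with $\sigma_1=4m'K/\gamma$. The sets crossed by at most $\sigma_1$ of these edges are crossed by edges of total cost at least $\gamma/2$. Undo the contractions. All sets of the chain contain $a$ and avoid $b$. Since $H^+$ is a network, Lemma 8 shows that each thin set satisfies

$$\mu-m\le\lambda_{H^+}(a,b)\le d_{H^+}(A)\le d_{\hat X}(A)+\sigma_1<\mu+\sigma_1 .$$

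So $A$ is $(m+\sigma_1)$-narrow in $H^+$ with hubs $a,b$. Its edges in $H^+$ differ from its edges in $\hat X$ in at most $m+2\sigma_1$ places. We return to the state after Step (b), with benchmark $H^+$. This is outcome (B), with $\sigma'=\lceil m+2\sigma_1\rceil$ and $\kappa'=\gamma/2$.

*Accounting for (A).* Suppose all blocks are completed. The vectors $\ell(H^+[B])$ have norm at most $\eta$. By Lemma 1 the price vectors can be guessed so that the Replacement Phase buys length at most

$$\alpha\sum_B\ell(H^+[B])+2\zeta\mathbf 1 .$$

The second $\zeta$ pays for the extensions of the general mode. The benchmark loses all its length inside segments, and the windows have total mass at most $2\zeta+\zeta'$ in $H^+$. Including Step (b), each coordinate of $\Psi$ therefore rises by at most $\alpha\zeta'+2\zeta+\alpha(2\zeta+\zeta')\le18\zeta$.

Every edge of the old benchmark that crosses $\mathcal C$ has been bought or dropped. So $c(H)$ falls by at least $\kappa-\zeta'$. ∎

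*Proof.* (Theorem 1) Initially $c(H)\le k$ and $\Psi\le\alpha\mathbf 1$. The algorithm works in rounds, and each round begins with Lemma 4. If that lemma gives a network, we output it together with the bought edges, undoing the subdivisions.

Otherwise we have a $(\sigma,\kappa)$-tube. Run the general mode with $\zeta=\epsilon\kappa/(100k)$ and $\zeta'=\min\{\zeta,\epsilon\kappa'/(100k)\}$. This choice is possible because $\kappa'$ does not depend on $\zeta'$. If the outcome is (B), run the uniform mode on the new tube, with both parameters equal to $\zeta'$.

Let $\kappa^*=\kappa$ if the first run has outcome (A), and $\kappa^*=\kappa'$ otherwise. By Lemma 10, the round lowers $c(H)$ by at least $\kappa^*/2$. It raises each coordinate of $\Psi$ by at most $22\epsilon\kappa^*/(100k)$, which is less than $\epsilon/k$ times the fall in $c(H)$. Within a round $c(H)$ never exceeds $K$.

Hence there are at most $2k/\min\{\kappa,\kappa'\}$ rounds, and $\Psi\le(\alpha+\epsilon)\mathbf 1$ at the end. By Lemma 4 the output has original length at most $\Psi+6\epsilon\mathbf 1\le(3+8\epsilon)\mathbf 1$. The demands were only strengthened, so the output is a network of the input instance.

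Each round makes boundedly many guesses, enlarges the graph by a bounded factor, and otherwise takes polynomial time. Rescaling $\epsilon$ completes the proof. ∎
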